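# Sharp Bounds in the Algebraic Connectivity for Minimizing Total Biharmonic Distance over a Candidate Edge Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Zhang proposed two greedy rules for adding $k$ edges to a graph so as to minimize its total biharmonic distance. DeterDiff takes the largest marginal decrease, and DeterGrad takes the largest gradient. We determine how far their guarantees can be improved in terms of $\kappa=\max\{1,1/\lambda_2\}$, where $\lambda_2$ is the algebraic connectivity.

When all nonexistent edges are candidates, we show that the problem is NP-hard on trees of diameter four, and that the worst-case submodularity ratio is $\Theta(\kappa^{-2/5})$. The previous lower bound was $(\lambda_2/n)^5$. When the candidate set is part of the input, we show that DeterGrad approximates the minimum within $O(\kappa^{2/3})$, and that no polynomial-time algorithm improves this order unless P = NP. In the same setting, the worst-case ratio of DeterDiff is $\Theta(\kappa^{16/17})$. Thus, over arbitrary candidate sets, the gradient rule has the optimal dependence on $\lambda_2$, and the exact rule is polynomially worse.

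## 1 Introduction

Distances derived from the graph Laplacian are basic tools of network analysis. The best known is the resistance distance [1], whose sum over all node pairs is the Kirchhoff index. The biharmonic distance [2] gives more weight to global structure. Its aggregate, the total biharmonic distance $B(G)=n\,\mathrm{Tr}(L^{2\dagger})$, measures the robustness of second-order consensus and of oscillator networks.

Zhou and Zhang [3] introduced the problem of minimizing $B(G)$ by adding $k$ nonexistent edges. They bounded the submodularity ratio of the decrease in $B$ from below by $(\lambda_2/n)^5$, which gives a guarantee for the greedy algorithm DeterDiff. They then replaced the marginal decrease by the gradient, obtaining DeterGrad and its fast variant ApproxFast. They proved no guarantee on the final output of the gradient rule, and no hardness result.

We ask which dependence on $\lambda_2$ is the true one, both for these rules and for all efficient algorithms. We consider the *full* candidate set of all nonexistent edges, as in [3]. We also consider candidate sets given in the input, as in [4, 5], since a recommender can usually propose only certain pairs. Write $\kappa=\max\{1,1/\lambda_2\}$. Our contributions are as follows.

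- **Hardness on trees.** With the full candidate set, the problem is NP-hard on trees of diameter four (Theorem 3.1).
- **The submodularity ratio.** It is always at least $\kappa^{-2/5}/20$. Trees with the full candidate set attain this order (Theorem 3.2).
- **The gradient rule is optimal.** For every candidate set, DeterGrad returns a value within $O(\kappa^{2/3})$ of the minimum (Theorem 4.3). When the candidate set is part of the input, improving this by more than a constant factor is NP-hard (Theorem 4.4).
- **The exact rule is not.** Over arbitrary candidate sets, the worst-case ratio of DeterDiff is $\Theta(\kappa^{16/17})$ (Theorems 5.1 and 5.2).

The upper bounds in the last two items also cover the full candidate set. The lower bounds in those two items use restricted candidate sets.

## 2 Preliminaries

### 2.1 Notations

Graphs are simple, connected and unweighted unless stated otherwise. We write $\mathbf e_u$ for a standard basis vector and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For a pair $e=(u,v)$, let $b_e=b_{uv}=\mathbf e_u-\mathbf e_v$. The graph $H_T$ is $H$ with the edge set $T$ added. All hidden constants are absolute.

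### 2.2 Graph and Related Matrices

Let $H$ have Laplacian $L$, and put $X=L^\dagger$. The nonzero eigenvalues of $X$ are $\mu_1\ge\dots\ge\mu_{n-1}$, with orthonormal eigenvectors $\psi_i$. Thus $\mu_1=1/\lambda_2$. We set $\mu_i=0$ for $i\ge n$, and work with
$$\Phi(H)=B(H)/n=\sum\nolimits_i\mu_i^2 .$$
Eigenvalue interlacing gives $\mu_{i+|T|}(H)\le\mu_i(H_T)\le\mu_i(H)$. Hence
$$0\le \Phi(H)-\Phi(H_T)\le |T|\,\mu_1^2. \tag{1}$$

To *ground* a node $o$, delete its row and column from $L$, invert, and pad with zeros. The resulting matrix $A$ satisfies $X=\Pi A\Pi$ and $0\le A_{uv}\le A_{vv}\le\mathrm{dist}(v,o)$. It has one diagonal block for each component $C$ of $H-o$, which we call a *branch*. That block has trace at most $\sigma_C=\sum_{v\in C}\mathrm{dist}(v,o)$. Therefore
$$\mu_1\le\max\nolimits_C\sigma_C,\qquad \Phi(H)\le\|A\|_F^2\le\sum\nolimits_C\sigma_C^2. \tag{2}$$

For lower bounds, suppose that $r$ nonzero vectors have disjoint supports, that no edge joins two supports, and that each vector $g$ satisfies $g^\top Lg\le\theta\|g\|^2$. The Courant–Fischer theorem gives $\lambda_r\le\theta$, so
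$$\Phi(H)\ge (r-1)/\theta^2. \tag{3}$$

### 2.3 Resistance and 3-Harmonic Distances

The resistance distance is $R(e)=b_e^\top Xb_e$. It is a metric, bounded by the graph distance. The 3-harmonic distance $c(e)=b_e^\top X^3b_e$ is the gradient used in [3]. Let $\Delta(e)=\Phi(H)-\Phi(H_{\{e\}})$. Lemmas 3.1 and 3.2 of [3] show, by the Sherman–Morrison formula and the inequality $(b_e^\top X^2b_e)^2\le R(e)c(e)$, that
$$\Delta(e)=\frac{2c(e)}{1+R(e)}-\frac{(b_e^\top X^2b_e)^2}{(1+R(e))^2},\qquad \frac{c(e)}{1+R(e)}\le\Delta(e)\le\frac{2c(e)}{1+R(e)}. \tag{4}$$
The same calculation applies to any rank-one update $bb^\top$ with $b\perp\mathbf 1$. Since $\Phi$ is convex in $L$, we also have
$$\Phi(H)-\Phi(H_T)\le 2\sum\nolimits_{e\in T}c(e). \tag{5}$$

The next lemma shows that a large resistance must come from large eigenvalues of $X$. Its proof is a discrete form of Agmon's inequality. For $s>0$, define the embedding
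$$F_s(v)=\big(\sqrt{\mu_i}\,\psi_i(v)\big)_{i:\ \mu_i>s^2}.$$

**Lemma 2.1.** *For every pair $e=(u,v)$, we have $\|F_s(u)-F_s(v)\|^2\ge R(e)-4s$. If $e$ is a nonexistent edge with $R(e)\ge1$, then $\Delta(e)\ge(1+R(e))^4/10^5$.*

*Proof.* Let $f=\sum_{\mu_i\le s^2}\mu_i\psi_i\psi_i^\top b_e$ and $r=R(e)-\|F_s(u)-F_s(v)\|^2$. Then $r=f_u-f_v=f^\top Lf$ and $\|f\|^2\le s^2r$. For reals $x\ge y$,
$$\tfrac12(x-y)^2\le x|x|-y|y|\le (x-y)(|x|+|y|).$$
Telescoping along a simple $u$–$v$ path and applying Cauchy–Schwarz gives
$$r^2\le 2\sum_{(a,a')\text{ on the path}}|f_a-f_{a'}|\,(|f_a|+|f_{a'}|)\le 4\sqrt r\,\|f\|\le 4sr .$$
So $r\le4s$, which is the first claim.

It follows that $c(e)\ge s^4(R(e)-4s)$. Taking $s=R(e)/5$ gives $c(e)\ge(R(e)/5)^5$. When $R(e)\ge1$, this is at least $(1+R(e))^5/10^5$, and (4) gives the second claim. ∎

Two of our examples use the following bound on edges that end at the far end of a long path.

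**Lemma 2.2.** *Suppose that $H$ has diameter at most $2\ell$ and contains a pendant path of length $\ell$, attached at $o$ and ending at $z$. If $v=o$ or $v$ is off the path, then*
$$\Delta(v,z)\le 4\mu_1^2R(v,o)/\ell+8\ell^4 .$$

*Proof.* Let $f$ equal the distance from $o$ on the path, and zero elsewhere. Then $Xb_{zo}=\Pi f$ and $\|\Pi f\|_1\le2\ell^2$. A zero-sum vector $x$ is $\|x\|_1/2$ times a convex combination of vectors $b_{aa'}$. Since all resistances are at most $2\ell$, convexity gives
$$c(z,o)=(\Pi f)^\top X(\Pi f)\le2\ell^5 .$$
Also $c(v,o)\le\mu_1^2R(v,o)$. Now apply (4), using $c(v,z)\le2c(v,o)+2c(z,o)$ and $R(v,z)\ge\ell$. ∎

## 3 Problem Formulation

In this section we state the problem and then give our two results for the full candidate set.

### 3.1 Problem Statement

**Problem 1.** Given a graph $G=(V,E)$, a set $Q$ of nonexistent edges and an integer $1\le k\le|Q|$, find $T\subseteq Q$ with $|T|=k$ that minimizes $B(G_T)$.

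The problem of [3] is the case of full $Q$. Let $T^*$ be an optimal set and $\Phi^*=\Phi(G_{T^*})$. The *ratio* of a solution $T$ is $\Phi(G_T)/\Phi^*$. The parameter $\kappa$ always refers to the input graph, so $\mu_1(G_S)\le\kappa$ for all $S\subseteq Q$.

Both greedy rules run for $k$ rounds and evaluate the unused candidates in the current graph. DeterDiff adds one that maximizes $\Delta(e)$, and DeterGrad adds one that maximizes $c(e)$. Our results hold for every way of breaking ties.

### 3.2 Hardness on Trees

**Theorem 3.1.** *Problem 1 is NP-hard even when $G$ is a tree of diameter four and $Q$ is the full candidate set.*

The proof is in Appendix A. The budget forces the new edges to group $3t$ heavy nodes into paths of three. The objective is quadratic in the weights of these nodes, and it is smallest when the groups are balanced.

### 3.3 Properties of the Objective Function

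The submodularity ratio [6, 7] of the decrease in $\Phi$ is the largest $\gamma$ such that, for all $S,T\subseteq Q$,
$$\sum\nolimits_{e\in T\setminus S}\Delta(e)\ge\gamma\,\big(\Phi(G_S)-\Phi(G_{S\cup T})\big),$$
where $\Delta$ is evaluated in $G_S$. DeterDiff achieves at least a fraction $1-\exp(-\gamma)$ of the optimal decrease [6].

**Theorem 3.2.** *Every instance has $\gamma\ge\kappa^{-2/5}/20$. For every integer $q\ge2$, there is a tree with $\kappa\le3q^5$ on which the full candidate set has $\gamma=O(q^{-2})$.*

*Proof.* Work in $G_S$. Let $T_1$ consist of the edges of $T\setminus S$ with $1+R(e)\le10\kappa^{2/5}$, and let $T_2$ consist of the others. By (5) and (4), adding $T_1$ lowers $\Phi$ by at most $20\kappa^{2/5}\sum_{e\in T_1}\Delta(e)$.

By (1), adding $T_2$ afterwards lowers $\Phi$ by at most $|T_2|\kappa^2$. Lemma 2.1 gives $\Delta(e)\ge\kappa^{8/5}/10$ for $e\in T_2$. The second decrease is therefore at most $10\kappa^{2/5}\sum_{e\in T_2}\Delta(e)$. This proves the lower bound.

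For the example, take adjacent nodes $o$ and $v$ with $q^5$ leaves each. Attach at $o$ a path of length $q^2$ ending at $z$. Then $\kappa\le3q^5$ by (2). Let $S=\emptyset$ and $T=\{(o,z),(v,z)\}$. By Lemma 2.2, each edge of $T$ alone lowers $\Phi$ by $O(q^8)$.

On the other hand, $b_{oz}b_{oz}^\top+b_{vz}b_{vz}^\top\succeq\frac12b_{ov}b_{ov}^\top$ and $R(o,v)=1$. Applying (4) to $b_{ov}/\sqrt2$ shows that the two edges together lower $\Phi$ by at least $c(o,v)/3$. The vector $Xb_{ov}$ takes two values that differ by one, each on at least $q^5$ nodes. Hence $c(o,v)\ge\|Xb_{ov}\|^4\ge q^{10}/4$, and $\gamma=O(q^{-2})$. ∎

## 4 Gradient-Based Greedy Approach

By (4), a large gradient gives a large decrease unless the chosen edge has a large resistance. We first show that large resistances cannot occur in most rounds unless the optimum is itself large. We then derive the guarantee for DeterGrad and a matching lower bound.

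### 4.1 Spectrum of the Added Edges

For the rest of the paper, let
$$s=\max\{1,(\Phi^*/k)^{1/4}\}.$$
At most $2k$ of the values $\mu_i(G)$ exceed $s^2$. Otherwise interlacing would leave more than $k$ such values in $G_{T^*}$, and then $\Phi^*>ks^4$. The same bound holds for every $G_S$.

**Lemma 4.1.** *Let $X$ be the Laplacian pseudoinverse of some $G_S$, and let $T$ be a set of at most $k$ pairs. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $M_T=\sum_{e\in T}X^{1/2}b_eb_e^\top X^{1/2}$. Then $\nu_j=O(sk^2/j^2)$ for $1\le j\le k$.*

*Proof.* **Step 1: a small net.** Let $N$ be a maximal set of nodes with pairwise resistances at least $8s$. We claim that $|N|\le24k$. Assume $|N|\ge2$, and for $x\in N$ define
$$g_x(v)=\max\{0,\ \sqrt s-\|F_s(v)-F_s(x)\|\}.$$
By Lemma 2.1, the points $F_s(x)$ are at least $2\sqrt s$ apart. So the vectors $g_x$ have disjoint supports.

The value $R(x,\cdot)$ changes by at most $1\le s$ along an edge, and it reaches $8s$. Hence some node $w$ has $5s\le R(x,w)\le6s$. Lemma 2.1 gives $g_x(w)=0$, and so
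$$g_x^\top Lg_x\ge\frac{(g_x(x)-g_x(w))^2}{R(x,w)}\ge\frac16 .$$
Each edge meets at most two supports. Summing over the edges $(u,v)$ of $G_S$,
$$\frac{|N|}6\le\sum_{x\in N} g_x^\top Lg_x\le2\sum_{(u,v)}\|F_s(u)-F_s(v)\|^2=2\,\#\{i:\mu_i>s^2\}\le4k .$$

**Step 2: coarser nets.** Let $W$ consist of $N$ and the endpoints of $T$, so $|W|\le26k$. Every node is within resistance $8s$ of $N$, and $G_S$ is connected. Therefore the pairs in $W$ at resistance at most $17s$ form a connected graph. Take a rooted spanning tree of that graph.

Put $p=\lceil52k/j\rceil$. Let $Z$ consist of the root and the smallest of the $p$ classes of nodes defined by depth modulo $p$. Then $|Z|-1\le j/2$, and every $u\in W$ has some $\bar u\in Z$ with $R(u,\bar u)\le17sp$.

**Step 3: the eigenvalues.** The vectors $X^{1/2}b_{xx'}$ with $x,x'\in Z$ span a space of dimension at most $j/2$. For $(u,v)\in T$, write $b_{uv}=b_{u\bar u}+b_{\bar u\bar v}+b_{\bar vv}$. This shows that $X^{1/2}b_{uv}$ has squared distance at most $68sp$ from that space. By Ky Fan's principle,
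$$\tfrac j2\,\nu_j\le\sum\nolimits_{i>j/2}\nu_i\le68spk .$$
Since $p\le53k/j$, the lemma follows. ∎

### 4.2 Approximation Guarantee

**Lemma 4.2.** *Let $S\subseteq Q$ with $|S|<k$, and write $\Phi(G_S)=y^2\Phi^*$ with $y\ge 1$. In $G_S$, some unused candidate $e$ has $c(e)\ge(y-1)\Phi(G_S)/k$.*

*Proof.* Let $\mu_i,\psi_i$ refer to $G_S$. Let $L'$ be the Laplacian of $G_{S\cup T^*}$, and put $a_i=\psi_i^\top L'\psi_i$. Jensen's inequality gives $\sum_ia_i^{-2}\le\Phi(G_{S\cup T^*})\le\Phi^*$. Hölder's inequality gives
$$\sum\nolimits_i\mu_i^2\le\Big(\sum\nolimits_i\mu_i^3a_i\Big)^{2/3}\Big(\sum\nolimits_ia_i^{-2}\Big)^{1/3}.$$
Hence
$$y\,\Phi(G_S)\le\sum\nolimits_i\mu_i^3a_i=\Phi(G_S)+\sum\nolimits_{e\in T^*\setminus S}c(e).$$
The last sum has between $1$ and $k$ terms. ∎

We allow approximate maximization of the gradient, since [3] states a per-round guarantee of this form for ApproxFast.

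**Theorem 4.3.** *Let $0<\eta\le1$. Suppose each round adds an unused candidate whose value $c(e)$ is at least $\eta$ times the maximum over unused candidates. Then, for every $G$, $Q$ and $k$, the ratio is $O(\eta^{-2}\kappa^{2/3})$. In particular, DeterGrad has ratio $O(\kappa^{2/3})$.*

*Proof.* Let $\Phi_t=y_t^2\Phi^*$ be the value after $t$ rounds. Let $\Delta_t$ and $R_t$ be the decrease and the current resistance of the next edge chosen. By $(1-x)^{-1/2}\ge1+x/2$, (4) and Lemma 4.2,
$$\frac1{y_{t+1}}-\frac1{y_t}\ge\frac{\Delta_t}{2y_t\Phi_t}\ge\frac{\eta(1-1/y_t)}{2k(1+R_t)}\ge\frac{\eta(1-1/y_k)}{2k(1+R_t)} .$$
Let $\Gamma$ be the geometric mean of the $k$ numbers $1+R_t$. Summing and using the AM–GM inequality gives $1/y_k\ge\eta(1-1/y_k)/(2\Gamma)$. Equivalently,
$$y_k\le1+2\Gamma/\eta. \tag{6}$$

Apply Lemma 4.1 to $G$ and the output set $T$. By the matrix determinant lemma,
$$\Gamma^k=\det(I+M_T)\le\prod_{j=1}^kO(sk^2/j^2).$$
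Since $k^k/k!\le3^k$, we obtain $\Gamma=O(s)$.

If $s\le\kappa^{1/3}$, the theorem now follows from (6). Otherwise $s>1$, so $\Phi^*=ks^4$. In that case (1) gives
$$y_k^2\le\Phi(G)/\Phi^*\le1+\kappa^2/s^4\le1+\kappa^{2/3}. \qquad ∎$$

### 4.3 A Matching Lower Bound

We use Petrank's theorem on bounded three-dimensional matching [8]. An instance is a family $\mathcal F$ of triples on $3t$ elements, with each element in at most $\beta$ triples. For some constants $\beta$ and $\varepsilon_0>0$, it is NP-hard to distinguish two cases:

- **Yes:** $\mathcal F$ contains $t$ pairwise disjoint triples.
- **No:** every pairwise disjoint subfamily has at most $(1-\varepsilon_0)t$ triples.

A *broom* at a node $o$ is a path from $o$, called the handle, with leaves attached to its other end, called the tip.

**Theorem 4.4.** *There is a constant $c_0>0$ such that, for every sufficiently large constant $K$, it is NP-hard to approximate Problem 1 within $c_0K^{2/3}$ on trees with $\kappa\le K$, when $Q$ is part of the input.*

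*Proof.* We adapt the classical reduction from exact cover to Steiner tree [9]. We may assume $t\le|\mathcal F|\le\beta t$ and $t\ge6/\varepsilon_0$. Put $d=\lfloor(K/3)^{1/3}\rfloor\ge2$.

Start from a root $o$. For each triple $f$, attach a path of length $d$ ending at a node $u_f$. For each element $a$, attach a broom with handle length $d$, tip $x_a$ and $d^2$ leaves. The candidates are the pairs $(o,u_f)$ and the pairs $(u_f,x_a)$ with $a\in f$. The budget is $k=4t$. By (2), $\kappa\le d(d+1)^2\le3d^3\le K$.

**Yes case.** Add the four candidates of each of the $t$ disjoint triples. To bound $\Phi$ from above, delete the edges at $o$ of the four long paths belonging to each chosen triple. Each chosen triple now gives a branch with $\sigma_C\le9d^2+4d(d+1)$. Each other triple gives a branch with $\sigma_C\le d^2$. By (2), $\Phi^*=O(td^4)$.

**No case.** Take any feasible $T$, and view it as a graph on $o$, the tips and the nodes $u_f$. Let $r$ be the number of its components that contain a tip but not $o$.

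Choose a spanning forest of this graph and delete the nodes $u_f$ of forest degree at most one. Suppose $j$ of the nodes $u_f$ remain, and $j_4$ of them have degree four. The forest has $r+1$ components and hence $3t+j-r$ edges. Therefore
$$3t+j-r\le4t\qquad\text{and}\qquad3t+j-r\le3j+j_4 .$$
These inequalities give $j_4\ge t-3r$. Every remaining $u_f$ of degree four is adjacent to $o$, so acyclicity forces their triples to be disjoint. Hence $r\ge\varepsilon_0t/3$.

For each of the $r$ components, define a vector $g$ as follows. It equals $1$ on the component and on the leaves of its tips, decreases linearly to $0$ along their paths to $o$, and vanishes elsewhere. A component with $i$ tips contains at most $\beta i$ nodes $u_f$. Thus, in $G_T$, we have $g^\top Lg\le(\beta+1)i/d$ and $\|g\|^2\ge id^2$. By (3), $\Phi(G_T)=\Omega(td^6)$.

The two cases differ by a factor $\Omega(d^2)=\Omega(K^{2/3})$. ∎

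The same arguments settle the case of local recommendations.

**Corollary 4.5.** *If every candidate joins nodes at distance at most $D$ in $G$, then DeterGrad has ratio at most $(2D+3)^2$. For every large constant $D$, a ratio of $c_1D^2$ is NP-hard to achieve on such instances, where $c_1>0$ is absolute. For arbitrary $Q$, a ratio of $n^{1-\varepsilon}$ is NP-hard to achieve for every fixed $\varepsilon\in(0,1)$.*

*Proof.* For the first claim, use $\Gamma\le1+D$ in (6). The candidates in Theorem 4.4 join nodes at distance at most $2d$, which gives the second claim. That reduction has $n=O(td^2)$ nodes and remains polynomial when $d$ is a large fixed power of $t$, which gives the third. ∎

## 5 Simple Greedy Approach

DeterDiff makes at least as much progress as DeterGrad in any single round. However, it may keep refusing an edge of large resistance that would make many later edges useful. In this section we find the exact order of the resulting loss.

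### 5.1 Approximation Guarantee

**Theorem 5.1.** *For every $G$, $Q$ and $k$, DeterDiff has ratio $O(\kappa^{16/17})$.*

*Proof.* Define $\Phi_t$, $y_t$ and $\Delta_t$ as in Theorem 4.3, now for DeterDiff. Put $y=y_k$. We may assume $y\ge16$.

**A slow round.** We have $y_{t+1}^{-1/2}-y_t^{-1/2}\ge y_t^{-1/2}\Delta_t/(4\Phi_t)$, and the left sides sum to at most $y^{-1/2}$. So there is a round $t<k$ for which, writing $Y=y_t\ge y$ and $a=\Phi_t/k$,
$$\Delta_t\le4a\sqrt{Y/y}. \tag{7}$$
Let $S$ be the set of the first $t$ edges, and work in $G_S$.

**A lower bound on $a$.** Lemma 4.2 gives an unused candidate $e$ with $c(e)\ge aY/2$. By the greedy rule, $\Delta(e)\le\Delta_t$. Then (4) and (7) imply $1+R(e)\ge\sqrt{Yy}/8\ge2$. Lemma 2.1 now gives $\Delta_t\ge\Delta(e)=\Omega(Y^2y^2)$. Using (7) again,
$$a=\Omega(Y^{3/2}y^{5/2})=\Omega(y^4). \tag{8}$$

**An upper bound on $a$.** Let $M=M_{T^*\setminus S}$ as in Lemma 4.1. Let $P$ project onto the eigenvectors of $M$ with eigenvalue above $Y/2-1$. By Lemma 4.1, $P$ has rank $r=O(k\sqrt{s/Y})$. The Laplacian pseudoinverse of $G_{S\cup T^*}$ is
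$$X^{1/2}(I+M)^{-1}X^{1/2}\succeq\frac2Y\big(X-X^{1/2}PX^{1/2}\big).$$
By interlacing, $\mu_{i+r}(G_S)\le(Y/2)\,\mu_i(G_{S\cup T^*})$ for all $i$. Consequently
$$\Phi_t\le r\kappa^2+Y^2\Phi^*/4=r\kappa^2+\Phi_t/4 ,$$
and so
$$a=O\big(\kappa^2\sqrt{s/y}\big). \tag{9}$$

**Conclusion.** By definition $s=\max\{1,(a/Y^2)^{1/4}\}$, and (8) then gives $s=O((a/y^2)^{1/4})$. Substituting into (9) yields $a^{7/8}y^{3/4}=O(\kappa^2)$. With (8), this gives $y^{17/4}=O(\kappa^2)$, that is, $y^2=O(\kappa^{16/17})$. ∎

### 5.2 A Matching Example

**Theorem 5.2.** *For every integer $q\ge2$, there are a tree with $\kappa=O(q^{17})$, a candidate set and a budget for which DeterDiff has ratio $\Omega(q^{16})$.*

*Proof.* Put $D=10^4$, $m=D^3q^{11}$, $\ell=Dq^8$ and $U=q^{14}$. At a root $o$, attach $U$ brooms, each with handle length $4q^6$ and $m$ leaves. Also attach a path of length $\ell$ ending at $z$. By (2), $\kappa\le10D^3q^{17}$.

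Each broom has two kinds of candidates.

- **Chords.** Divide the half of the handle nearer to $o$ into $2q^2$ segments of length $q^4$. A chord joins the two ends of a segment.
- **Spokes.** Mark the $q^2$ handle nodes whose distances from $o$ are positive multiples of $4q^4$. Also mark $q^2$ leaves. A spoke joins $z$ to a marked node.

Let $k=2q^2U$. There are exactly $k$ chords and $k$ spokes.

**DeterDiff chooses all the chords.** Suppose that only chords have been added so far. By Lemma 2.2, every spoke has
$$\Delta\le 20q^6\kappa^2/\ell+8\ell^4\le2001D^5q^{32}.$$

For a given broom, let $g$ rise linearly from $0$ to $1$ along the outer half of the handle, equal $1$ on the leaves, and vanish elsewhere. No chord contributes to $g^\top Lg$, so $g^\top Lg=1/(2q^6)$.

Let $e$ be an unused chord of this broom. Its segment consists of bridges, so $R(e)=q^4$. Choose the sign of $b_e$ so that $f=Xb_e$ increases away from $o$. Then $f$ is constant on each side of the segment and rises by $q^4$ across it. The broom holds at most half of the nodes and $f\perp\mathbf 1$, so $f\ge q^4/2$ on the support of $g$. By Cauchy–Schwarz,
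$$c(e)=f^\top Xf\ge\frac{(f^\top g)^2}{g^\top Lg}\ge\frac{m^2q^{14}}2 .$$
By (4), $\Delta(e)\ge m^2q^{10}/4=2500D^5q^{32}$, which exceeds the decrease of every spoke.

By induction, DeterDiff returns the $k$ chords. Applying (3) to the $U$ vectors $g$ shows that its final value is at least $(U-1)(2mq^6)^2=\Omega(q^{48})$.

**The spokes are much better.** Add all spokes instead. In each handle, delete the edge leaving $o$ and the outward edge at every marked node other than the tip. This can only increase $\Phi$. Ground $z$. There are three types of branches.

1. The long path, including $o$, has $\sigma_C\le\ell^2$. It contributes $O(q^{32})$ to $\|A\|_F^2$.
2. There are fewer than $Uq^2$ handle pieces without a tip. Each has $\sigma_C\le16q^8$, so together they contribute $O(q^{32})$.
3. There are $U$ branches that consist of a tip $x$, its leaves and the last piece of its handle.

For a branch of the third type, the block of $A$ equals $A'+A_{xx}\phi\phi^\top$. Here $A'$ is obtained by grounding both $z$ and $x$, and $\phi_v=A_{vx}/A_{xx}\in[0,1]$. The marked leaves give $q^2$ parallel two-edge paths from $x$ to $z$, so $A_{xx}\le2/q^2$. The matrix $A'$ consists of $m$ diagonal entries, each at most $1$, and one block of trace at most $16q^8$. The block of $A$ therefore has Frobenius norm at most
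$$\sqrt m+16q^8+4m/q^2=O(q^9).$$
These branches contribute $O(Uq^{18})=O(q^{32})$ in total.

By (2), $\Phi^*=O(q^{32})$. The ratio is therefore $\Omega(q^{16})$. ∎

## 6 Related Work

**Hardness of Edge Addition.** Maximizing algebraic connectivity [10] and minimizing the Kirchhoff index [11] by edge addition are NP-hard on general graphs. Li, Patterson, Yi and Zhang [12] proved hardness of approximation for maximizing the number of spanning trees, using a star with prescribed candidates. Theorem 3.1 also starts from a star-like graph, but it allows every nonexistent edge and encodes the instance in the numbers of leaves. We know of no earlier hardness result for total biharmonic distance.

**Analysis of Greedy Algorithms.** The closest work is that of Zhou and Zhang [3], from which we take the problem, both rules and (4). Siami and Motee [5] earlier studied greedy edge addition for a broad class of spectral measures.

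For the Kirchhoff index, Achterberg and Kooij [13] showed that a submodularity ratio can tend to zero. Balic [14] used brooms to show that exact greedy can have ratio $\Omega(n^{1/10})$ with the full candidate set. Neither work determines the worst-case order.

Mussmann [15] analyzed greedy Bayesian regression design through the reciprocal of the risk and the largest leverage score. The potential behind (6) is of the same kind. Our bound uses the geometric mean of the resistances, which Lemma 4.1 relates to the optimum. Step 1 of that lemma uses the spectral embedding method of Lyons and Oveis Gharan [16].

**Bicriteria Algorithms.** Yalamanchili and Bhaskara gave constant-factor guarantees for the Kirchhoff index, up to an additive term [17], and for algebraic connectivity [18]. Their main theorems assume the full candidate set and exceed the budget by a constant factor. Our results keep the budget exact.

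## 7 Conclusion

We determined three sharp orders for minimizing total biharmonic distance. The worst-case submodularity ratio is $\Theta(\kappa^{-2/5})$. Over arbitrary candidate sets, the best polynomial-time ratio is $\Theta(\kappa^{2/3})$ unless P = NP, and DeterGrad attains it, while DeterDiff has ratio $\Theta(\kappa^{16/17})$. We also proved that the original problem is NP-hard on trees of diameter four.

These are worst-case statements with unoptimized constants, so they are consistent with the near-optimal performance measured in [3]. They do not determine the best ratio for the full candidate set, or the best ratio as a function of $n$ alone.

## A Appendix

We first solve an unweighted extremal problem and then use it to prove Theorem 3.1.

### A.1 The Extremal Structure

Consider a list of $2t$ vectors in $\mathbb R^{3t}$, each of the form $\mathbf e_u-\mathbf e_v$, $\pm\mathbf e_u$ or $0$. Vectors of the first form, with $u\ne v$, are called edges. The list is a *path partition* if it consists of the edges of $t$ disjoint three-node paths.

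**Lemma A.1.** *Let $J=(I+\sum bb^\top)^{-1}$, where the sum runs over such a list. Then $\mathrm{Tr}\,J^2=21t/16$ for a path partition, and $\mathrm{Tr}\,J^2\ge21t/16+1/144$ otherwise.*

*Proof.* A three-node path has the block
$$\frac18\begin{pmatrix}5&2&1\\2&4&2\\1&2&5\end{pmatrix}, \tag{10}$$
whose square has trace $21/16$. This proves the first claim.

For the second claim, insert the vectors one at a time in this order:

1. the edges of a spanning forest, keeping each tree connected as it grows;
2. the remaining distinct edges;
3. all other vectors.

Let $J$ denote the current inverse, so $0\prec J\preceq I$. For the next vector $b$, put $h_i=b^\top J^ib$. Define its *loss* as $1$ minus the decrease in $\mathrm{Tr}\,J^2$. The final trace is then $t$ plus the total loss. The Sherman–Morrison formula, as in (4), gives
$$\text{loss}=\Big(1-\frac{h_2}{1+h_1}\Big)^2+\frac{2(h_2-h_3)}{1+h_1}\ \ge\ \frac1{(1+h_1)^2}, \tag{11}$$
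where the inequality uses $h_3\le h_2\le h_1$.

In the first two stages the current graph is simple, and $J$ is nonnegative with row sums one. For $b=b_{uv}$, put $f=Jb$, $p=f_u$ and $p'=-f_v$. Then $0\le p\le J_{uu}$, and the positive entries of $f$ sum to at most $1$.

We claim that every entry of $f$ other than $f_u$ is at most $p/2$; the argument follows Merris [19]. Let $w\ne u$ maximize $f_w$, and suppose $f_w>0$. Since $b_w\le0$, we have $(1+\deg w)f_w\le\sum_{w'\sim w}f_{w'}$. This forces $w\sim u$ and $2f_w\le p$, as claimed.

The squares of the positive entries therefore sum to at most $p^2+p(1-p)/2$. The negative entries are treated in the same way, so
$$h_1=p+p',\qquad h_2\le\tfrac12p(1+p)+\tfrac12p'(1+p'). \tag{12}$$
By (10) and monotonicity, $J_{uu}\le5/8$ whenever the component of $u$ has at least three nodes. We now bound each loss. Call a node *touched* if an inserted vector is nonzero there.

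- **The first and second edges of a tree.** Direct calculation gives losses $16/144$ and $29/144$. These edges touch two new nodes and one new node, respectively.

- **A later forest edge.** It touches one new node $v$, so $p'=1$ and $p\le5/8$. By (12), $h_1-h_2\ge p(1-p)/2$. Cauchy–Schwarz gives $h_2-h_3\ge(h_1-h_2)^2/(h_0-h_1)\ge p^2(1-p)/4$. Substituting in (11),
$$\text{loss}\ge\frac14-\frac{p^3(4+p)}{4(2+p)^2}\ge\frac14-\frac{4625}{112896}>\frac{30}{144}.$$

- **An edge of stage 2.** It touches no new node, and $p,p'\le5/8$. On $[0,5/8]$ we have $\frac12p(1+p)\le\frac{65}{144}(\frac12+p)$. By (12), $h_2\le\frac{65}{144}(1+h_1)$. The loss is at least $(79/144)^2>43/144$.

- **A vector of stage 3.** If it is $\pm\mathbf e_u$ with $u$ untouched, the loss is $36/144$ and one new node is touched. Otherwise it is zero, a repeated edge, or $\pm\mathbf e_u$ with $u$ touched. Then $h_1\le2/3$, and the loss is at least $9/25>43/144$.

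In every case,
$$144\cdot\text{loss}+13\cdot(\text{number of newly touched nodes})\ge42 ,$$
and the left side is at least $43$ except for the first two edges of a tree. At most $3t$ nodes are touched, so $144$ times the total loss is at least $84t-39t=45t$.

It is at least $45t+1$ unless all nodes are touched and the list is a forest of trees with one or two edges. Such a forest, with $3t$ nodes and $2t$ edges, is a path partition. ∎

### A.2 Proof of Theorem 3.1

We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [9, SP16]. The input consists of three lists of $t$ positive integers, each smaller than $Z$, with total sum $tZ$. The question is whether they can be grouped into $t$ triples of sum $Z$, each with one number from each list. We may assume that $t$ is large and that $Z$ is bounded by a polynomial in $t$.

**The tree.** Give a number $a$ the value $4a$, $a+12Z$ or $4a+8Z$ according as it lies in the first, second or third list. Call the resulting values $v_1,\dots,v_{3t}$. All are below $13Z$, and those from the second list are strictly larger than the rest. Put
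$$P=2\cdot10^4\,tZ,\qquad w_i=1+v_i/P,\qquad m=P^{20}.$$
The tree has a center $o$ adjacent to nodes $x_1,\dots,x_{3t}$. Node $x_i$ has $mw_i$ leaves, and $o$ has $m^{3/2}$ leaves. The tree has diameter four and polynomial size $n=\Theta(m^{3/2})$. Let $k=2t$, with the full candidate set.

**Reduction to the nodes $x_i$.** For any feasible $T$, ground $o$ in $G_T$ to obtain $A$, and put
$$\Psi(T)=\sum\nolimits_{i,j}w_iw_jA_{x_ix_j}^2 .$$
Let $A_0$ have the entry $A_{x_ix_j}$ in every position indexed by a leaf of $x_i$ and a leaf of $x_j$, and zeros elsewhere. Then $\|A_0\|_F=m\sqrt{\Psi(T)}$.

A leaf not incident to $T$ has the same entry as its parent in every column of $A$ except its own. So $A-A_0$ is supported on the diagonal and on $O(t)$ rows and columns. Its entries are bounded by $2$, and hence $\|A-A_0\|_F=O(\sqrt{tn})$. Moreover,
$$\|A_0-\Pi A_0\Pi\|_F\le2\|A_0\mathbf 1\|/\sqrt n=O\big((tm)^{3/2}/\sqrt n\big).$$
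Since $\Phi(G_T)=\|\Pi A\Pi\|_F^2$, we conclude that
$$\sqrt{\Phi(G_T)}\,/\,m=\sqrt{\Psi(T)}\pm O(t^{3/2}P^{-5}). \tag{13}$$

Now move each endpoint of $T$ that is a leaf of $G$ to its parent, and drop the coordinate $o$. This gives a list of $2t$ vectors as in Lemma A.1, with matrix $J$.

The inverse of the submatrix $(A_{x_ix_j})$ is a Schur complement. Its quadratic form at a vector $\xi$ is the least value of $f^\top Lf$ over extensions $f$ of $\xi$ with $f_o=0$. Giving each leaf its parent's value yields an extension with value $\xi^\top J^{-1}\xi$. Hence $(A_{x_ix_j})\succeq J$. Multiplying on both sides by $\mathrm{diag}(\sqrt{w_i})$ and comparing eigenvalues gives
$$\Psi(T)\ge\bar\Psi(T):=\sum\nolimits_{i,j}w_iw_jJ_{ij}^2 .$$
Equality holds when all edges of $T$ join nodes $x_i$. Every path partition arises from a feasible $T$ of this kind.

**Comparing path partitions.** By (10), a path with middle node $j$ and ends $i,l$ contributes
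$$\tfrac1{64}\big[(w_i+4w_j+w_l)^2+24(w_i^2+w_l^2)\big]$$
to $\bar\Psi$. If $C$ is the set of middle nodes, Cauchy–Schwarz gives
$$64\bar\Psi\ge \Lambda(C):=\frac1t\Big(\sum_iw_i+3\sum_{i\in C}w_i\Big)^2+24\sum_{i\notin C}w_i^2 .$$
Equality holds exactly when all the sums $w_i+4w_j+w_l$ agree.

Replace some $j\in C$ by an index $i\notin C$ with $w_i>w_j$. The first term of $\Lambda$ rises by at most $36w_{\max}(w_i-w_j)$, and the second falls by at least $48(w_i-w_j)$. Since $w_{\max}<4/3$, the unique minimizer of $\Lambda$ is the set $C^*$ of indices from the second list. Put $\Psi^*=\Lambda(C^*)/64$.

A path partition thus attains $\Psi^*$ exactly when $C=C^*$ and every path has $v_i+4v_j+v_l=60Z$, the average value. Two ends from the first list give a sum below $60Z$. Two ends from the third list give a sum above $64Z$. One end from each gives $56Z$ plus four times the sum of the three original numbers. So a path partition attains $\Psi^*$ if and only if the matching instance has a solution.

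**The gap.** Suppose there is no solution. For a path partition, both $\bar\Psi$ and $\Psi^*$ are integer multiples of $1/(64P^2)$. Hence $\bar\Psi\ge\Psi^*+1/(64P^2)$.

For any other list, Lemma A.1 and $w_i\ge1$ give $\bar\Psi\ge21t/16+1/144$. On the other hand,
$$\Psi^*\le(1+13Z/P)^2\cdot\frac{21t}{16}\le\frac{21t}{16}+\frac1{288}.$$
Every feasible $T$ therefore satisfies
$$\sqrt{\Psi(T)}\ge\sqrt{\Psi^*}+\Omega(t^{-1/2}P^{-2}).$$
For large $t$, this gap is more than twice the error in (13). The optimal value of Problem 1 thus decides the matching instance. ∎
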